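# Exact Inference in Planar Ising Models by Path Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that ground states, worst margin violators, log partition functions, and edge marginals of planar Ising models with arbitrary real costs can be computed exactly in polynomial time. This is the main result of Schraudolph and Kamenetsky (2008). The standard proofs rest on the weighted blossom algorithm and on a determinant formula. We replace both by one elementary operation: exchanging a path between two edge sets. The new ingredient is that, in an undirected graph with generic weights and no negative cycle, every shortest path is the symmetric difference of an edge and two shortest paths with fewer edges. Ground states can therefore be found by plain relaxation, without blossoms or dual variables. The resulting algorithm is strongly polynomial, though slower than matching. The partition function follows in cubic time from a classical four-point identity, which we prove by the same exchange.

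## 1. Introduction

An Ising model on a graph $G(\mathcal V,\mathcal E)$ assigns to each state $\boldsymbol y\in\{0,1\}^{\mathcal V}$ the energy

$$E(\boldsymbol y):=\sum_{e\in\mathcal C(\boldsymbol y)}E_e,\qquad \mathcal C(\boldsymbol y):=\{(i,j)\in\mathcal E: y_i\ne y_j\}. \tag{1}$$

The costs $E_e$ are real numbers of either sign, and $\mathcal C(\boldsymbol y)$ is the *cut* of $\boldsymbol y$. Flipping all labels preserves the cut, so we fix one label, $y_0:=0$. Node $0$ may serve as a bias node, since a cost on the edge $(0,i)$ acts as a node energy at $i$. The model defines the distribution

$$\mathbb P(\boldsymbol y):=\frac1Z\exp(-E(\boldsymbol y)),\qquad Z:=\sum_{\boldsymbol y:\,y_0=0}\exp(-E(\boldsymbol y)). \tag{2}$$

Leaving $y_0$ free would merely double $Z$.

### 1.1 Exact Inference

We prove the following result of Schraudolph and Kamenetsky (2008). As in their paper, the input is a *plane* graph: a planar graph, bias node included, together with an embedding.

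**Theorem 1** *For an Ising model on a plane graph, the following can be computed exactly in time polynomial in $N:=|\mathcal V|+|\mathcal E|$:*

- *(a) a ground state, i.e., a state of minimum energy;*
- *(b) the log partition function $\ln Z$;*
- *(c) the marginal probabilities $\mathbb P(e\in\mathcal C)$ of all edges;*
- *(d) a worst margin violator, i.e., a state minimizing $E(\boldsymbol y)$ minus a weighted Hamming distance between $\mathcal C(\boldsymbol y)$ and the cut of a given target state.*

Parts (a) and (d) take $O(N^6)$ additions, subtractions, and comparisons. Parts (b) and (c) take $O(N^3)$ arithmetic operations on the numbers $\exp(-E_e)$, and one logarithm.

Earlier proofs reduce Theorem 1 to two substantial results: an algorithm for weighted non-bipartite matching (Edmonds, 1965), and a determinant formula for $Z$ (Kac and Ward, 1952; Kasteleyn, 1963; Fisher, 1966). Our proof of Theorem 1 assumes only basic facts about plane graphs, such as Euler's formula and the Jordan curve theorem.

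### 1.2 Path Switching

Graphs may have loops and parallel edges, and a loop contributes two to the degree. Paths repeat no vertex and are identified with their edge sets. We write $\triangle$ for symmetric difference.

**Definition 2** *The* boundary *$\partial F$ of an edge set $F$ is the set of vertices of odd degree in $F$. We call $F$* even *if $\partial F=\emptyset$.*

We abbreviate $\{u\}\triangle\{v\}$ to $uv$, so that $uu=\emptyset$, and likewise for four vertices. Clearly $\partial(F\triangle F')=\partial F\triangle\partial F'$. Each component of a graph has an even number of vertices of odd degree. Hence $F$ contains a path from any vertex of $\partial F$ to some other vertex of $\partial F$.

Let $S\subseteq F\triangle F'$ be a path from $s$ to $t$. *Switching* along $S$ is the operation

$$(F,F')\ \longmapsto\ (F\triangle S,\ F'\triangle S). \tag{3}$$

It moves each edge of $S$ from one set to the other. Both boundaries change by $st$, while $F\triangle F'$ and the total weight of the pair, whether additive or multiplicative, stay the same.

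Section 2 restates the problem in terms of even sets. Section 3 uses switching to find the lightest even set, and Section 4 uses it to sum over all even sets. Section 5 treats margin violators, and Section 6 compares the proof with the original.

## 2. Planarity and Even Sets

We may assume that $G$ is connected, since joining its components by edges of zero cost preserves planarity and all energies. Let it have $n$ nodes and $m\le N$ edges. The *dual* $G^*$ is the connected plane graph with one vertex in each face of $G$ and one edge across each edge of $G$. We identify the two edge sets. The following duality is classical.

**Theorem 3** *The map $\boldsymbol y\mapsto\mathcal C(\boldsymbol y)$ is a bijection from the states with $y_0=0$ to the even sets of $G^*$. It can be inverted in linear time.*

**Proof** The label changes an even number of times along the closed walk around a face, so $\mathcal C(\boldsymbol y)$ is even in $G^*$. Traversing a spanning tree of $G$ from node $0$ recovers $\boldsymbol y$ from its cut, so there are $2^{n-1}$ distinct cuts.

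By Euler's formula $G^*$ has $m-n+2$ vertices, so a spanning tree of $G^*$ omits $n-1$ edges. An even set is determined by which of these edges it contains, because a tree contains no nonempty even set. There are thus at most $2^{n-1}$ even sets, and all of them are cuts. ∎

## 3. Computing Ground States via Shortest Paths

By Theorem 3, finding a ground state amounts to finding an even set of minimum cost. We solve this problem in an arbitrary connected graph.

Hadlock (1975), Bieche et al. (1980), Barahona (1982), and Schraudolph and Kamenetsky (2008) all turn to weighted matching at this point. The closest precedent for our approach is the $T$-join algorithm of Sebő (1986), which also takes symmetric differences and shrinks nothing, and which ends with a packing of cuts and a structural decomposition. Undirected shortest paths with negative edges have been described through level sets (Sebő, 1990) and blossom trees (Gabow and Sankowski, 2013). The level sets suggested Theorem 6 below, but its proof does not use them. To our knowledge that theorem and the resulting algorithm are new.

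### 3.1 Splitting a Shortest Path

For real edge weights $w$, write $w(F):=\sum_{e\in F}w_e$.

**Definition 4** *The weights $w$ are* conservative *if $w(F)\ge0$ for every even set $F$. They are* generic *if $\sum_e k_ew_e\ne0$ for every nonzero vector $k$ with entries in $\{0,\pm1,\pm2\}$.*

In this subsection the graph is connected and $w$ is conservative and generic. In particular, distinct edge sets have distinct weights. Let $J_{uv}$ be the lightest edge set with boundary $uv$, and let $d(u,v):=w(J_{uv})$. Then $J_{uu}=\emptyset$. For $u\neq v$, the set $J_{uv}$ consists of a path from $u$ to $v$ and an even remainder, which is empty by minimality. So $J_{uv}$ is the shortest path from $u$ to $v$.

The difficulty is that subpaths of shortest paths need not be shortest. In a triangle with $w_{(u,z)}=2$, $w_{(z,v)}=-2$, and $w_{(u,v)}=1$, perturbed slightly to be generic, the shortest path from $u$ to $v$ passes through $z$, while that from $u$ to $z$ passes through $v$. The next statement shows that such failures force an equation. It is a weighted relative of the four-vertex lemma of Tutte (1947), whose proof by switching is given by Sebő (2026, Lemma 1.2).

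**Theorem 5** *Let $u,v,p,q$ be distinct vertices, and let $e$ be an edge with ends $p,q$. If*

$$d(u,p)+d(q,v)+|w_e|<d(u,v), \tag{4}$$

*then $d(u,p)+d(q,v)=d(u,q)+d(p,v)$.*

**Proof** The set $J_{up}\triangle J_{qv}$ has boundary $uvpq$, so it contains a path from $p$ to some $t\in\{u,v,q\}$. Switch the pair $(J_{up},J_{qv})$ along this path. The new pair still has total weight $d(u,p)+d(q,v)$, and its boundaries are as follows:

| $t$ | first set | second set |
|---|---|---|
| $u$ | $\emptyset$ | $uvpq$ |
| $v$ | $uv$ | $pq$ |
| $q$ | $uq$ | $pv$ |

In the first two cases, toggling $e$ in the second set leaves one even set and one set with boundary $uv$. Together these weigh at least $d(u,v)$, contradicting (4). Hence $t=q$, and

$$d(u,q)+d(p,v)\le d(u,p)+d(q,v).$$

So (4) also holds with $p$ and $q$ interchanged, and the same argument gives the reverse inequality. ∎

**Theorem 6** *For all $u\ne v$ there is an edge $e$, with ends $p$ and $q$, such that*

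$$J_{uv}=J_{up}\triangle\{e\}\triangle J_{qv} \tag{5}$$

*and each of $J_{up}$, $J_{qv}$ has fewer edges than $J_{uv}$.*

**Proof** Let $P:=J_{uv}$ have first edge $f=(u,u')$ and last edge $g=(v',v)$. Write $P[s,t]$ for its subpath between $s$ and $t$.

*End edges.* Suppose $w_f>0$. Toggling $f$ in $J_{u'v}$ shows that $w(P)\le d(u',v)+w_f$. Hence $P[u',v]=J_{u'v}$, and we can take $e=f$, $p=u$, $q=u'$. The case $w_g>0$ is symmetric.

So let $w_f,w_g<0$. Any other path from $u$ to $u'$ closes a cycle with $f$, and therefore has positive weight. Thus $J_{uu'}=\{f\}$, and likewise $J_{v'v}=\{g\}$. If $P$ has at most two edges, we can again take $e=f$. We may therefore assume that $u,u',v',v$ are distinct.

*Inner edges.* Let $e$ be an edge of $P[u',v']$. Name its ends so that $p$ comes before $q$ on $P$ if $w_e>0$, and after $q$ if $w_e<0$. The proper subpaths $P[u,p]$ and $P[q,v]$ both miss $e$ in the first case, and both contain it in the second. In either case,

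$$P=P[u,p]\triangle\{e\}\triangle P[q,v],\qquad w(P)=w(P[u,p])+w(P[q,v])+|w_e|.$$

If both subpaths are shortest, we have (5). Otherwise (4) holds, and Theorem 5 says that the function

$$\varphi(z):=d(u,z)-d(z,v)$$

takes the same value at both ends of $e$.

If no inner edge yields (5), then $\varphi$ is constant along $P[u',v']$. The equation $\varphi(u')=\varphi(v')$ reads

$$w_f+w_g=w(J_{uv'})+w(J_{u'v}).$$

By genericity, $J_{uv'}\subseteq\{f,g\}$. But $f$ and $g$ share no vertex, so they contain no path from $u$ to $v'$. This is a contradiction. ∎

### 3.2 The Relaxation Algorithm

Theorem 6 lets us find all shortest paths in the manner of Bellman and Ford, provided we store edge sets and combine them by symmetric difference. To obtain conservative weights, we insert the edges one at a time and reverse the signs on the current optimum. This sign reversal is a standard device going back to Guan (1962).

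---

**Algorithm 1** Lightest Even Set

---

**Input:** connected graph with $m$ edges and generic weights $\tilde E$

1. $H:=$ a spanning tree; $F:=\emptyset$.
2. For each edge $h=(a,b)$ outside this tree:
   - (a) $w:=\tilde E$ with the signs reversed on $F$.
   - (b) For all $u,v$: $T_{uv}:=$ the tree path from $u$ to $v$ (empty if $u=v$).
   - (c) Repeat $m$ times: for all $u,v$ and every edge $e=(p,q)$ of $H$, taken in both directions, replace $T_{uv}$ by $T_{up}\triangle\{e\}\triangle T_{qv}$ if that is lighter under $w$.
   - (d) Replace $F$ by $F\triangle T_{ab}\triangle\{h\}$ if that is lighter under $\tilde E$.
   - (e) Add $h$ to $H$.

**Output:** $F$

---

**Theorem 7** *Algorithm 1 returns the lightest even set in $O(m^6)$ operations.*

**Proof** We show that each pass of Step 2 begins and ends with $F$ the lightest even set of $H$. This is true initially, as the only even set of a tree is empty.

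Assume it at the start of a pass. Every edge set $X$ of $H$ satisfies

$$\tilde E(F\triangle X)=\tilde E(F)+w(X), \tag{6}$$

so $w$ is conservative on $H$. It is also generic. Each $T_{uv}$ always has boundary $uv$, so once it equals $J_{uv}$ it never changes. By Theorem 6 and induction on $k$, after $k$ repetitions in (c) we have $T_{uv}=J_{uv}$ whenever $|J_{uv}|\le k$. Thus (c) ends with $T_{ab}=J_{ab}$.

The even sets of the enlarged graph that contain $h$ are the sets $F\triangle X\triangle\{h\}$ with $X$ in $H$ and $\partial X=ab$. By (6), the lightest of them has $X=J_{ab}$. Step (d) compares it with the lightest even set that avoids $h$, which proves the claim.

There are at most $m$ passes of $m$ repetitions each. A repetition tests $O(m^3)$ candidates at $O(m)$ operations apiece. ∎

To handle arbitrary costs, number the edges $1,\dots,m$ and put $\tilde E_i:=E_i+\varepsilon3^i$. For $k$ as in Definition 4, the sum $\sum_ik_i3^i$ is nonzero, because its highest nonzero term outweighs all the others. So for all small $\varepsilon>0$ the weights $\tilde E$ are generic, and the even set that is lightest under $\tilde E$ is also lightest under $E$.

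No value of $\varepsilon$ has to be computed. By (6), every test in the algorithm compares two edge sets under $\tilde E$. We compare their costs under $E$, and in a tie prefer the set that lacks the highest-numbered edge on which they differ. Only sums of distinct input costs are ever formed, so the algorithm is strongly polynomial. Running it on $G^*$ and applying Theorem 3 proves Theorem 1(a).

## 4. Computing the Partition Function and Marginals via Edge Cutting

For a graph $H$ with edge weights $\lambda_e>0$ and a vertex set $A$, let

$$Z_A(H):=\sum_{F:\ \partial F=A}\ \prod_{e\in F}\lambda_e. \tag{7}$$

With $\lambda_e:=\exp(-E_e)$, Theorem 3 gives $Z=Z_\emptyset(G^*)$.

We first reduce all degrees to at most three. At a vertex of larger degree, move two consecutive edge ends to a new vertex, and join this to the old vertex by an edge of weight $1$. Parity at the new vertex determines whether the new edge is used, and the parity condition at the old vertex is then the original one. So $Z_\emptyset$ is unchanged. The graph remains connected and plane, and at most $2m$ such steps are needed.

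The usual next step is to express $Z_\emptyset$ through a determinant, whose signs are controlled by a Pfaffian orientation (Kasteleyn, 1963; Fisher, 1966) or by turning angles (Kac and Ward, 1952). Lis (2016) and Chelkak et al. (2017) give short proofs of the latter formula. Other methods use star–triangle moves (Loh and Carlson, 2006), matchgate contraction (Bravyi, 2008), or diagram rewriting (Carette et al., 2023).

We need only one identity, the four-point case of the Pfaffian formula of Groeneveld et al. (1978). Its analogue for matchings is known as graphical condensation (Kuo, 2004; Yan et al., 2005), and the proof below is the superposition argument of Kuo (2006) applied to even sets. Updating boundary correlations one edge at a time is also a known idea (e.g., Galashin and Pylyavskyy, 2020). Our contribution in this section is only to arrange these ideas into a short, complete algorithm.

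### 4.1 The Four-Point Identity

**Theorem 8** *Let $H$ be a connected plane graph with all degrees at most three, and let $a,b,c,d$ be leaves that occur in this cyclic order around its external face. Then*

$$Z_\emptyset Z_{abcd}+Z_{bd}Z_{ac}=Z_{ab}Z_{cd}+Z_{ad}Z_{bc}. \tag{8}$$

**Proof** Consider the pairs $(F,F')$ with $\partial F\subseteq\{a,b,d\}$ and $\partial F'=\{a,b,c,d\}\setminus\partial F$. The left side of (8) is the total weight of those with $\partial F\in\{\emptyset,bd\}$. The right side is the total weight of those with $\partial F\in\{ab,ad\}$.

In $F\triangle F'$ the four leaves have degree one, and every other vertex has degree zero or two. This set therefore consists of cycles and two paths, all vertex-disjoint. The path from $a$ cannot end at $c$, since closing it up through the external face would give a curve separating $b$ from $d$. So it ends at $b$ or $d$.

Switching along this path changes $\partial F$ by $ab$ or $ad$, and hence takes a pair from either side of (8) to the other. It preserves weight. It is an involution because it preserves $F\triangle F'$. ∎

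### 4.2 Partition Function

Let $H$ be connected and plane, with all degrees at most three, and let $L$ be a set of leaves on its external face. The *table* of $(H,L)$ lists $Z_\emptyset(H)$ and $Z_{cd}(H)$ for all distinct $c,d\in L$. Since $Z_\emptyset\ge1$, we can solve (8) for $Z_{abcd}$. The table thus gives the value for any four leaves of $L$ in $O(1)$ operations, once they are put in cyclic order.

---

**Algorithm 2** Table of $(H,L)$

---

1. If $H$ is a tree, return $Z_\emptyset:=1$ and $Z_{cd}:=$ the product of the weights on the path from $c$ to $d$.
2. Choose an edge $e$ that separates the external face from another face.
3. Form $H'$ by cutting $e$ into two halves, of weights $\lambda_e$ and $1$, which end in new leaves $a$ and $b$.
4. Recursively compute the table of $(H',L\cup\{a,b\})$.
5. For $A=\emptyset$ and for each pair $A\subseteq L$, return
$$Z_A(H):=Z_A(H')+Z_{A\cup\{a,b\}}(H'), \tag{9}$$
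using (8) for the last term when $A$ is a pair.

---

**Theorem 9** *Algorithm 2 is correct. If $H$ has $O(m)$ edges, it takes $O(m^3)$ arithmetic operations.*

**Proof** In a tree, an edge set is determined by its boundary, which justifies Step 1. Otherwise $H$ has at least two faces, so the edge $e$ exists. It is not a bridge, because different faces lie on its two sides. Thus $H'$ is connected, has one face fewer, and has all of $L\cup\{a,b\}$ on its external face. Its degrees are still at most three.

An edge set of $H$ corresponds to an edge set of $H'$ of the same weight that contains neither or both halves of $e$. This gives (9). The recursion has $O(m)$ levels, each with $O(m)$ leaves and hence $O(m^2)$ work. ∎

Taking $L=\emptyset$ yields $Z$ and proves Theorem 1(b). Every table entry is a sum of the form (7), so for rational $\lambda_e$ all intermediate numbers have polynomial bit length.

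### 4.3 Marginal Probabilities

Let $Z^{(e)}$ be the partition function with $\lambda_e$ doubled. It counts twice exactly those states whose cut contains $e$, so

$$\mathbb P(e\in\mathcal C)=\frac{Z^{(e)}}{Z}-1=\frac{\lambda_e}{Z}\,\frac{\partial Z}{\partial\lambda_e}. \tag{10}$$

One more run of Algorithm 2 per edge therefore proves Theorem 1(c).

To obtain all marginals together in $O(m^3)$ operations, apply the chain rule backwards through a single run. The sequence of operations in Algorithm 2 does not depend on the weights, and a rational function computed by $r$ arithmetic operations has its whole gradient computed by $O(r)$ operations (Baur and Strassen, 1983).

## 5. Application to Maximum-Margin Estimation

Given a target state $\boldsymbol y^*$ and edge weights $\mu_e$, a worst margin violator minimizes

$$E(\boldsymbol y)-\mu\big(\mathcal C(\boldsymbol y)\triangle\mathcal C(\boldsymbol y^*)\big)=\sum_{e\in\mathcal C(\boldsymbol y)}E'_e\;-\;\mu\big(\mathcal C(\boldsymbol y^*)\big), \tag{11}$$

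where $E'_e:=E_e+\mu_e$ for $e\in\mathcal C(\boldsymbol y^*)$ and $E'_e:=E_e-\mu_e$ otherwise. The last term is constant, so we need only a ground state of $G$ with costs $E'$. This proves part (d) and completes the proof of Theorem 1.

## 6. Discussion and Outlook

Theorems 5–7 take the place of the reduction to matching and of the weighted blossom algorithm, with its alternating trees, nested odd sets, and dual updates. Theorems 8 and 9 take the place of the odd edge orientation, Kasteleyn's theorem, the relation between Pfaffians and determinants, and the factorization of the Kasteleyn matrix.

We did not need the correspondence between cuts and matchings (Schraudolph and Kamenetsky, 2008, Theorems 12 and 13), but it follows at once from Section 2. Their expanded dual replaces each vertex of $G^*$ by a clique on the edge ends at that vertex. For $X\subseteq\mathcal E$, the matching $\mathcal E\setminus X$ leaves uncovered exactly the ends of $X$. Clique edges can therefore complete it to a perfect matching if and only if $X$ is even, and the completion is unique when all cliques are triangles. Cuts are even for any embedding, by the first sentence in the proof of Theorem 3. In the plane, that theorem also gives the converse.

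The simplicity of Algorithm 1 comes at the cost of speed. Its $O(m^6)$ bound is far above those of matching algorithms, which remain the right tool for large instances and can be applied through the correspondence just described. Algorithm 2 has the same cubic operation count as factoring a dense Kasteleyn matrix. We have not implemented either algorithm, and we make no claim about floating-point stability.

Algorithm 1 discards its table after each inserted edge and relaxes the entries in no particular order. Can reusing the table, or ordering the relaxations, bring it close to the speed of the blossom algorithm while keeping the proof short?
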